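# When Does Distributional Variance Control Risk? A Dimension Threshold for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a kernel can be chosen so that its distributional variance bounds the variation, across domains, of the risk of its own predictors. We answer the question for every convex loss and every compact metric input space. If the space has covering dimension $d$, a continuous characteristic kernel with this property exists if and only if the loss lies locally in the Besov space $B^{d/2}_{2,1}$. The hinge loss therefore admits such a kernel exactly when $d\le2$, the Huber and squared hinge losses exactly when $d\le4$, and the logistic loss always. For the hinge loss we also determine which powers of the distributional variance can bound the variance of the risk: the power $\theta\in(0,1]$ is attainable if and only if $\theta(d-1)<2$.

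## 1. Introduction

Kernel methods for domain generalization rest on the expectation that a predictor will do about equally well on domains that look alike to the kernel. Take the gating of flow cytometry data, the motivating application of Muandet, Balduzzi and Schölkopf (2013). Each patient is a domain, and each domain is represented by its mean embedding in a reproducing kernel Hilbert space (RKHS). The spread of these embeddings is the *distributional variance*. Domain-Invariant Component Analysis (DICA) finds features that make it small, and a support vector machine is then trained on them.

The distributional variance enters the generalization bound for DICA through an inequality of the form

$$\text{variance of the risk across domains}\ \le\ C\times\text{distributional variance}. \tag{1}$$

It is derived there, in the treatment of term (C), by moving the Lipschitz constant of the loss outside a difference of expectations. That step is not valid. A prediction that always equals $1$, and one that equals $0$ or $2$ with equal probability, have the same mean. Their hinge risks on a positive example are $0$ and $1/2$.

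Inequality (1) might still hold for a well-chosen kernel. The difficulty is that the kernel has two roles. Enlarging its RKHS makes the distributional variance more sensitive, but it also adds rougher predictors whose risks must be controlled.

### 1.1. Overview.

We determine when the two roles can be reconciled. The answer depends on the input space only through its covering dimension, and on a convex loss only through one summability condition (§2.2). The negative half applies to all continuous kernels, with no symmetry or smoothness assumption. It also applies to finite-dimensional representations such as those produced by DICA (§2.3). The positive half builds a kernel from the loss and reaches the exact endpoint of the negative half.

We then find all attainable Hölder exponents for the hinge loss (§2.4). The same Besov condition also characterizes the existence of a generalization bound whose between-domain term is the distributional variance (§2.5). Common losses are treated in §3, and the proofs are in the appendices.

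### 1.2. Related work.

Risk bounds based on the maximum mean discrepancy (MMD) often assume that the loss of a predictor belongs to the RKHS; see, for example, Staib and Jegelka (2019). Ghifary et al. (2017) relate distributional variance to risk for the squared loss, and point out that an RKHS need not be closed under multiplication. Our results say when such assumptions can be met.

Several papers compare an MMD with a *fixed* class of test functions. Vayer and Gribonval (2023) restrict the exponents with which it can control Wasserstein distances. Schölpple and Steinwart (2024) decide, up to limiting cases, which classical smoothness spaces lie inside an RKHS with bounded kernel. Pegoraro (2026) characterizes the moduli attainable for Hölder tests by Lipschitz feature maps. In our problem the test class is generated by one loss and changes with the kernel.

The closest precursor of our negative result is that a ReLU ridge function on the sphere of $\mathbb R^4$, or of a larger space, lies in no rotation-invariant RKHS (Bach, 2017, Appendix D; see Dogariu and Bruna, 2026). Our obstruction also uses ridge functions. The Fourier-slice computation in Appendix B is standard; Ding, He and Zhu (2026) use similar averaging to compare ReLU tests with Matérn MMDs.

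On the positive side, the absolute value acts on the Sobolev space $H^s$ for $0<s<3/2$ (Bourdaud and Meyer, 1991; Oswald, 1992). Sharp composition theorems are known for $s>3/2$ (Bourdaud, Moussai and Sickel, 2010; Bourdaud and Sickel, 2011). On a cube, these results supply a Matérn kernel whenever a convex loss has smoothness strictly above $d/2$. They do not cover the endpoint or general input spaces.

From that literature we borrow the device of splitting a function into monotone pieces and estimating the $2$-variation of its derivative. Our choice of weights is related to Tao's (2001) frequency envelopes. The passage to general spaces uses classical dimension theory and a gluing like those of Pasynkov (1965) and Laakso (2000).

## 2. Controlling Risk by Distributional Variance

Let $\mathcal X$ be a nonempty compact metric space of covering dimension $d\in\{0,1,\dots,\infty\}$. For example, a compact subset of $\mathbb R^d$ with nonempty interior has dimension $d$. Let $k$ be a continuous kernel with RKHS $\mathcal H$. Write $\mathbb Pg=\int g\,d\mathbb P$ and $\mu_{\mathbb P}=\int k(x,\cdot)\,d\mathbb P(x)$.

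We always assume $1\in\mathcal H$. Replacing $k$ by $k+1$ achieves this; it gives the predictors an offset and leaves distances between mean embeddings unchanged. We call $k$ **admissible** if it is also characteristic. By the Hahn–Banach theorem, this is equivalent to density of $\mathcal H$ in $C(\mathcal X)$.

For a finite family $\mathcal P=\{\mathbb P^1,\dots,\mathbb P^N\}$ with average $\bar{\mathbb P}$, put

$$\mathbb V_{\mathcal H}(\mathcal P)=\frac1N\sum_{i=1}^N\|\mu_{\mathbb P^i}-\mu_{\bar{\mathbb P}}\|_{\mathcal H}^2,\qquad \operatorname{Var}_{\mathcal P}(g)=\frac1N\sum_{i=1}^N(\mathbb P^ig-\bar{\mathbb P}g)^2 .$$

The first quantity is the distributional variance. A **loss** is a continuous function $\ell:\mathbb R\to\mathbb R$. Until §2.5 we hold the label fixed, so that the risk of $f$ on $\mathbb P$ is $\mathbb P(\ell\circ f)$.

### 2.1. Objective.

**Definition.** Let $0<\theta\le1$. The kernel $k$ **controls $\ell$ with exponent $\theta$** if for every $\rho>0$ there is $C_\rho$ such that

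$$\operatorname{Var}_{\mathcal P}(\ell\circ f)\le C_\rho\,\mathbb V_{\mathcal H}(\mathcal P)^{\theta} \tag{2}$$

for all finite families $\mathcal P$ and all $\|f\|_{\mathcal H}\le\rho$. When $\theta=1$ we say that $k$ **controls** $\ell$.

We ask for every radius because regularized methods use arbitrarily large balls. On a sufficiently small ball the hinge loss is affine and the question is empty. A standard duality argument removes the domains from the problem.

**Lemma 1.** *Let $g\in C(\mathcal X)$. If $g\in\mathcal H$, then $\operatorname{Var}_{\mathcal P}(g)\le\|g\|_{\mathcal H}^2\mathbb V_{\mathcal H}(\mathcal P)$. Conversely, if $\operatorname{Var}_{\mathcal P}(g)\le K^2\mathbb V_{\mathcal H}(\mathcal P)$ for all pairs of domains, then $g\in\mathcal H$ and $\|g\|_{\mathcal H}\le C_k(K+\|g\|_\infty)$.*

Thus $k$ controls $\ell$ exactly when $f\mapsto\ell\circ f$ maps bounded subsets of $\mathcal H$ into bounded subsets of $\mathcal H$.

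### 2.2. The Characterization

We use the Fourier transform $\hat\lambda(\tau)=\int\lambda(t)e^{-2\pi i\tau t}dt$. For $\lambda\in L^2(\mathbb R)$, let $\lambda_0$ be the part of $\lambda$ with frequencies $|\tau|<1$. For $j\ge1$, let $\lambda_j$ be the part with $2^{j-1}\le|\tau|<2^j$. The Besov space $B^s=B^s_{2,1}(\mathbb R)$ has norm

$$\|\lambda\|_{B^s}=\sum_{j\ge0}2^{js}\|\lambda_j\|_2 .$$

We write $\ell\in B^s_{\rm loc}$ if $\vartheta\ell\in B^s$ for every $\vartheta\in C_c^\infty(\mathbb R)$. By Cauchy–Schwarz,

$$\|\lambda_j^{(\alpha)}\|_\infty\le C_\alpha2^{j(\alpha+1/2)}\|\lambda_j\|_2 . \tag{3}$$

Hence functions in $B^{3/2}$ are bounded and Lipschitz, and $B^\infty_{\rm loc}:=\bigcap_sB^s_{\rm loc}$ equals $C^\infty(\mathbb R)$.

If $\ell$ is convex and $\lambda=\vartheta\ell$, then $\lambda''$ is a finite measure, so

$$\|\lambda_j\|_2\le C2^{-3j/2}. \tag{4}$$

Every convex loss therefore lies in $B^s_{\rm loc}$ for all $s<3/2$.

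**Theorem 2.** *Let $\ell$ be convex. Some admissible kernel on $\mathcal X$ controls $\ell$ if and only if*

$$\ell\in B^{d/2}_{\rm loc}.$$

*For $4\le d\le\infty$, the equivalence holds for every continuous $\ell$. Any finite collection of losses satisfying these hypotheses is controlled by a single admissible kernel.*

The kernel is built as follows. Let $c_n$ be the size of a bounded function at frequencies near $2^n$, weighted by $2^{nd/2}$. We show that after composition with $\ell$ these sizes are at most a constant times $\kappa*c$, where $\kappa$ is a summable sequence depending on $\ell$. Normalize $\kappa$ to have sum $1/2$, and give the kernel spectral mass of order $u_n$ at frequencies near $2^n$, where

$$u=\delta_0+\kappa+\kappa*\kappa+\cdots .$$

Summability of $u$ makes the kernel continuous. The inequality $\kappa*u\le u$ makes its RKHS stable under $\ell$.

### 2.3. Finite-Dimensional Representations

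DICA returns a map $\mathcal B:\mathcal X\to\mathbb R^m$, on which affine predictors are trained. One could try to measure the distributional variance with a second, richer kernel, defined on the inputs or on the features. The obstruction remains.

**Theorem 3.** *Let $\mathcal B:\mathcal X\to\mathbb R^m$ be continuous, with range containing a nonempty open set. Let $k$ be any continuous kernel on $\mathcal X$. Suppose that*

$$\operatorname{Var}_{\mathcal P}\big(\ell(w^\top\mathcal B+b)\big)\le C\,\mathbb V_{\mathcal H}(\mathcal P)^\theta$$

*for all pairs of domains, with $C$ uniform over bounded sets of $(w,b)$.*

*(a) If $\theta=1$, then $\ell\in B^{m/2}_{\rm loc}$.*

*(b) If $\ell(t)=(1-t)_+$ and $0<\theta\le1$, then $\theta(m-1)<2$.*

Both sides of the inequality are weakly continuous in the domains. When it fails, it therefore fails for pairs of empirical distributions.

### 2.4. The Hinge Loss

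**Theorem 4.** *Let $0<\theta\le1$. Some admissible kernel on $\mathcal X$ controls the hinge loss with exponent $\theta$ if and only if $\theta(d-1)<2$.*

For finite $d\ge3$, the supremum of the attainable exponents is $2/(d-1)$, and no kernel attains it. On an infinite-dimensional space no positive exponent is attainable.

### 2.5. A Learning-Theoretic Bound

Now let $Y\in\{-1,1\}$, and suppose that all domains share the conditional probability $\eta(x)=\mathbb P(Y=1\mid X=x)$. Draw $N$ marginals independently from a distribution $\mathscr P$, and draw $n/N$ independent labelled examples from each. Let $\mathcal R(f)$ be the expectation of $\ell(Yf(X))$ on a new domain, and let $\widehat{\mathcal R}(f)$ be its average over the $n$ examples. Put

$$\mathbb V_{\mathcal H}(\mathscr P)=\mathbb E_{\mathbb P\sim\mathscr P}\|\mu_{\mathbb P}-\mathbb E\mu_{\mathbb P}\|_{\mathcal H}^2 .$$

**Theorem 5.** *For a convex loss, $\ell\in B^{d/2}_{\rm loc}$ if and only if some admissible kernel has the following property. For every $\rho$ there is $C_\rho$ such that*

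$$\mathbb E\sup_{\|f\|_{\mathcal H}\le\rho}\big|\mathcal R(f)-\widehat{\mathcal R}(f)\big|^2\le C_\rho\left(\frac{\mathbb V_{\mathcal H}(\mathscr P)}N+\frac1n\right) \tag{5}$$

*for all $\mathscr P$, $N$, $n$ and all $\eta$ with $\|\eta\|_{\mathcal H}\le\rho$.*

In (5), the whole cost of observing only $N$ domains is proportional to the distributional variance.

## 3. Examples

### 3.1. Common Losses

Suppose that $\ell$ has an isolated singularity of the form $t_+^p$, or $|t|^p$ with $p$ not an even integer. Its localized Fourier transform then has exact order $|\tau|^{-p-1}$, so $\|\lambda_j\|_2\asymp2^{-j(p+1/2)}$ for large $j$. Theorem 2 gives the following table.

| Loss | A controlling kernel exists if and only if |
|---|---|
| hinge, absolute, pinball, $\varepsilon$-insensitive | $d\le2$ |
| squared hinge, Huber | $d\le4$ |
| $\lvert t\rvert^p$, with $p\ge1$ not an even integer | $d<2p+1$ |
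| squared, logistic, exponential | always, including $d=\infty$ |

### 3.2. A Loss at the Endpoint

Let $\ell$ be convex, smooth away from $0$, and equal to $|t|\log^{-a}(1/|t|)$ near $0$, where $a>0$. Its second differences with step $h$ have local $L^2$ norm of order $h^{3/2}\log^{-a}(1/h)$. By the usual description of Besov spaces through differences, $\ell\in B^{3/2}_{\rm loc}$ exactly when $a>1$.

For these values of $a$, a controlling kernel exists on $[0,1]^3$. It cannot be a Matérn kernel, since $\ell(x_1-\frac12)$ lies in no $H^s$ with $s>3/2$.

### 3.3. A Nonconvex Loss

Convexity cannot simply be dropped in dimensions one and two. The loss $|t|^{3/4}$ lies in $B^1_{\rm loc}$. If an admissible kernel on $[0,1]^d$ controlled it, homogeneity would give $\||f|^{3/4}\|_{\mathcal H}\le C\|f\|_{\mathcal H}^{3/4}$.

We iterate, as in Katznelson's square root theorem. The iterates are bounded in $\mathcal H$ and converge pointwise to the indicator of $\{f\ne0\}$. By weak compactness this indicator lies in $\mathcal H$, and so is continuous. That is false when $f$ is nonconstant and has a zero.

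## 4. Conclusion and Discussion

For a convex loss, a distributional variance can control the risk precisely when the loss has $d/2$ derivatives in the sense of $B^{d/2}_{2,1}$. A Lipschitz condition on the loss cannot justify (1) beyond dimension two, whatever the kernel. Replacing the hinge loss by a smooth loss removes the obstruction on every compact metric space.

These are worst-case statements. They leave room for better bounds on restricted families of domains, and they do not contradict the empirical performance of DICA. We have not optimized the constants or addressed the cost of evaluating our kernels. For nonconvex losses in dimensions at most three, we have proved only that the Besov condition is necessary.

## Appendix A. Proof of Lemma 1

The first assertion follows from $\mathbb Pg=\langle g,\mu_{\mathbb P}\rangle$ and Cauchy–Schwarz.

For two domains, the second hypothesis reads $|\mathbb Pg-\mathbb Qg|\le K\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|$. Every signed measure of mass zero is a multiple of some $\mathbb P-\mathbb Q$. Hence $\mu_{\mathbb P}-\mu_{\mathbb Q}\mapsto\mathbb Pg-\mathbb Qg$ defines a linear functional of norm at most $K$ on a subspace of $\mathcal H$. It is represented by some $g_0\in\mathcal H$ with $\|g_0\|\le K$.

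Testing on point masses shows that $g-g_0$ is constant. The constant has absolute value at most $\|g\|_\infty+K\sup_x\sqrt{k(x,x)}$, and $1\in\mathcal H$. ∎

## Appendix B. Proof of Theorem 3

After an affine change of coordinates, $\mathcal B(\mathcal X)\supset[-1,1]^m$. A continuous surjection between compact metric spaces has a Borel right inverse. Choose a Borel map $\sigma:[-1,1]^m\to\mathcal X$ with $\mathcal B(\sigma(z))=z$. Put $g_{w,b}=\ell(w^\top\mathcal B+b)$.

**Part (a).** By Lemma 1, $g_{w,b}\in\mathcal H$, with locally bounded norm. The map $(w,b)\mapsto g_{w,b}$ is pointwise continuous, hence weakly continuous. It is measurable because $\mathcal H$ is separable. Moreover,

$$\ell(w^\top z+b)=\langle g_{w,b},k(\sigma(z),\cdot)\rangle . \tag{6}$$

Fix $\lambda=\vartheta\ell$ with $\vartheta\in C_c^\infty(\mathbb R)$, and fix $\chi\in C_c^\infty((0,1)^m)$ with integral $1$. Choose $T$ so that $\chi(z)\lambda(w^\top z+b)$ vanishes whenever $|w|\le2$ and $|b|>T$. Let

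$$\Omega=\{|w|\le2\}\times[-T,T]\times[0,1]^m .$$

For $\omega=(w,b,a)\in\Omega$ and $z\in[0,1]^m$, define

$$G(\omega,z)=\sum_{e\in\{0,1\}^m}\chi(z-a+e)\,\lambda\big(w^\top(z-a+e)+b\big).$$

This is the periodization of $\chi(z)\lambda(w^\top z+b)$, translated by $a$.

Each summand is a function of the form (6), with a shifted offset, multiplied by a smooth function of $(\omega,z)$. The smooth factor is an inner product of bounded vectors in the Sobolev RKHS $H^m([0,1]^m)$. Taking tensor products and a direct sum gives

$$G(\omega,z)=\langle A(\omega),E(z)\rangle,$$

where $A$ and $E$ are bounded measurable maps into a separable Hilbert space.

For $\xi\in\mathbb Z^m$, the Fourier coefficient of $G$ in $z$ is

$$G_\xi(\omega)=e^{-2\pi i\xi^\top a}\int\chi(z)\lambda(w^\top z+b)e^{-2\pi i\xi^\top z}\,dz .$$

Their dependence on $a$ makes the $G_\xi$ orthogonal in $L^2(\Omega)$. Normalize the nonzero ones as $\psi_\xi=G_\xi/\|G_\xi\|_2$. Cauchy–Schwarz and Bessel's inequality give

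$$\sum_\xi\|G_\xi\|_2\le\sum_\xi\Big\|\int A\,\overline{\psi_\xi}\,d\omega\Big\|\,\Big\|\int E(z)e^{-2\pi i\xi^\top z}dz\Big\|\le\|A\|_{L^2}\|E\|_{L^2}<\infty . \tag{7}$$

On the other hand, Plancherel's theorem in $b$ gives

$$\|G_\xi\|_2^2=\int|\hat\lambda(\tau)|^2\int_{|w|\le2}|\hat\chi(\xi-\tau w)|^2\,dw\,d\tau .$$

If $|\tau|\ge\max(1,|\xi|)$, the points $\xi-\tau w$ cover the unit ball, so the inner integral is at least $c|\tau|^{-m}$. Hence, for $j\ge1$,

$$\|G_\xi\|_2\ge c\,2^{-jm/2}\|\lambda_j\|_2\qquad\text{whenever }2^{j-2}<|\xi|\le2^{j-1}.$$

This shell contains at least $c2^{jm}$ lattice points. So (7) implies $\sum_j2^{jm/2}\|\lambda_j\|_2<\infty$.

**Part (b).** We may assume $m\ge3$. After changing $(w,b)$, we may also assume $\ell(t)=t_+$. For a signed measure $\nu$, write $\|\nu\|_k=\|\int k(x,\cdot)\,d\nu\|_{\mathcal H}$. The hypothesis implies

$$|\nu g_{w,b}|\le C\|\nu\|_k^\theta \tag{8}$$

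for bounded $(w,b)$ and all $\nu$ of bounded total variation. For measures of mass zero this follows by scaling. In general, subtract $\nu(\mathcal X)\delta_{x_0}$ and use $|\nu(\mathcal X)|\le\|1\|_{\mathcal H}\|\nu\|_k$.

Now let $\chi$ be a smooth radial probability density supported in the unit ball, and let $\chi_1$ be its one-dimensional marginal. Choose a real even Schwartz function $\phi$ with $\phi(0)=1$ and $\hat\phi$ supported in $1\le|\tau|\le2$. Then $\psi=\phi''$ satisfies $\int t_+\psi(t)\,dt=1$.

For a unit vector $w$ and $T\ge1$, let $\nu_{w,b}$ be the image under $\sigma$ of the measure

$$\chi(z)\,T\psi\big(T(w^\top z+b)\big)\,dz .$$

Its total variation is at most $\|\chi_1\|_\infty\|\psi\|_1$. By dominated convergence, as $T\to\infty$,

$$\int_{-1}^1\nu_{w,b}\,g_{w,b}\,db=\frac1T\int_{-1}^1\!\int\chi_1(t/T-b)\,t_+\psi(t)\,dt\,db=\frac{1+o(1)}T . \tag{9}$$

Let $(e_l)$ be an orthonormal basis of $\mathcal H$, and put $v_l=\chi\cdot(e_l\circ\sigma)$. Since $\sum_le_l(x)^2=k(x,x)$ is bounded, the function $p=\sum_l|\hat v_l|^2$ is integrable. The Fourier transform of $b\mapsto\nu_{w,b}e_l$ is $\hat\psi(\tau/T)\hat v_l(-\tau w)$. Plancherel's theorem and polar coordinates therefore give

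$$\int_{S^{m-1}}\int_{\mathbb R}\|\nu_{w,b}\|_k^2\,db\,dw=2\int|\hat\psi(|\xi|/T)|^2|\xi|^{1-m}p(\xi)\,d\xi=o(T^{1-m}).$$

Combining this with (8), (9) and Jensen's inequality yields $T^{-1}=o(T^{-\theta(m-1)/2})$. Thus $\theta(m-1)<2$. ∎

## Appendix C. Derivation of the Composition Estimate

In this appendix and the next two, $m$ and $n$ index frequency scales. Let $\mathbb T=\mathbb R/\mathbb Z$ and $\Delta_hv(x)=v(x+h)-v(x)$.

Fix a smooth even function $\varphi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. For $v\in C(\mathbb T)$ and $m\in\mathbb Z$, let $S_mv$ have Fourier coefficients $\varphi(2^{-m}\xi)\hat v(\xi)$. Given $s>0$, put

$$v_m=S_mv-S_{m-1}v,\qquad c_m(v)=2^{ms}\|v_m\|_2 .$$

Then $S_mv\to v$ uniformly. The spectrum of $v_m$ lies in $2^{m-3}<|\xi|<2^{m-1}$, so $v_m=0$ for $m\le1$.

If $|v|\le R$ and $h=2^{-n}$, the standard convolution and Bernstein inequalities give

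$$\|v_m\|_\infty\le CR,\qquad\|\Delta_hS_mv\|_\infty\le CR\,2^{m-n},\qquad\|\Delta_h^\alpha v_m\|_q\le C_\alpha2^{-\alpha(n-m)_+}\|v_m\|_q \tag{10}$$

for $1\le q\le\infty$. Also, $|e^{2\pi i\xi h}-1|$ is bounded below on the spectrum of $v_n$, so

$$c_n(v)\le C_r2^{ns}\|\Delta_h^rv\|_2\qquad(r\ge1). \tag{11}$$

**Proposition 6.** *Let $R\ge1$, and assume one of the following:*

*(a) $0<s\le3/2$, and $\ell\in B^s_{\rm loc}$ is convex;*

*(b) $s>3/2$, and $\ell\in B^s$.*

*Then there is a nonnegative summable sequence $(\kappa_i)_{i\in\mathbb Z}$ such that*

$$c_n(\ell\circ v)\le\sum_m\kappa_{n-m}c_m(v) \tag{12}$$

*for all $n$ and all continuous $v:\mathbb T\to[-R,R]$. In case (b), $\|\kappa\|_1\le C(s,R)\|\ell\|_{B^s}$.*

Fix $v$, $n\ge2$ and $h=2^{-n}$. For $x\in[0,h)$ and $l\in\mathbb Z/2^n\mathbb Z$, set

$$y_l=v(x+lh),\qquad D_l=y_{l+1}-y_l .$$

For $p\in\mathbb Z$, consider the maximal cyclic intervals of indices on which $D_l$ has constant sign and $|D_l|>2^{-p-1}$. Call such an interval a **$p$-run** if it contains an index with $|D_l|>2^{-p}$. Let $N_p(x)$ be the number of $p$-runs. Along a $p$-run the values $y_l$ are monotone and $2^{-p-1}$-separated, and so are the values $y_{l+1}$.

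**Lemma 7.** *There is an integer $p_0=p_0(R)$ such that, for every nonnegative nonincreasing sequence $(\beta_p)_{p\in\mathbb Z}$,*

$$\Big(\int_0^h\sum_p\beta_p^2\,4^{-p}N_p(x)\,dx\Big)^{1/2}\le C\sum_m\beta_{n-m-p_0}\,2^{-\frac32(n-m)_+}\|v_m\|_2 .$$

*Proof.* Extend $D$ piecewise linearly to a periodic function of a real variable. Let $D^m$ be the function obtained in the same way from $v_m$.

A positive $p$-run corresponds to a component of $\{D>2^{-p-1}\}$. This component is not the whole circle, because $\sum_lD_l=0$. Let $a$ be its left endpoint, and let $b$ be the first later point at which $D=2^{-p}$. Treat negative runs symmetrically.

The resulting open intervals $(a,b)$ are pairwise disjoint over all runs and all $p$. Indeed, for different levels or signs, $D$ takes values in disjoint ranges on them. For the same level and sign, they lie in different components.

By (10), we can choose $p_0$ so that $\|\Delta_hS_{n-p-p_0}v\|_\infty\le2^{-p-3}$ for all $p$. Since $|D(b)-D(a)|=2^{-p-1}$, it follows that

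$$\beta_p2^{-p-2}\le\beta_p\sum_{m>n-p-p_0}|D^m(b)-D^m(a)|\le\sum_m\beta_{n-m-p_0}|D^m(b)-D^m(a)| . \tag{13}$$

The elementary inequality $|t-t'|^2\le2\big|t|t|-t'|t'|\big|$ gives

$$|D^m(b)-D^m(a)|^2\le4\int_a^b|D^m|\,|(D^m)'| .$$

Sum over the disjoint intervals, integrate in $x$, and apply Cauchy–Schwarz and (10):

$$\int_0^h\sum_{(a,b)}|D^m(b)-D^m(a)|^2dx\le4\|\Delta_hv_m\|_2\|\Delta_h^2v_m\|_2\le C2^{-3(n-m)_+}\|v_m\|_2^2 .$$

Minkowski's inequality applied to (13) finishes the proof. ∎

### Proof of Proposition 6(a)

Let $L$ be a Lipschitz constant of $\ell$ on $[-3R,3R]$, and let $\nu$ be the restriction of the positive measure $\ell''$ to that interval. Put

$$\beta_p=\Big(\sum_I\nu(I)^2\Big)^{1/2},$$

where $I$ ranges over the half-open dyadic intervals of length $2^{-p}$. This sequence is bounded and nonincreasing.

For any $y$ and $D$,

$$\ell(y+D)-2\ell(y)+\ell(y-D)=\int(|D|-|t-y|)_+\,d\ell''(t). \tag{14}$$

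Since $y_l=y_{l+1}-D_l$ and $y_{l+2}=y_{l+1}+D_l+(D_{l+1}-D_l)$, we obtain

$$|\ell(y_{l+2})-2\ell(y_{l+1})+\ell(y_l)|\le L|D_{l+1}-D_l|+|D_l|\,\nu(J_l),$$

where $J_l$ is the open interval of radius $|D_l|$ about $y_{l+1}$.

Suppose $2^{-p}<|D_l|\le2^{1-p}$. Then $l$ belongs to a $p$-run, and $J_l$ meets at most five dyadic intervals of length $2^{-p}$. By separation, each dyadic interval meets at most eleven such $J_l$ from one run. The sum of $D_l^2\nu(J_l)^2$ over these indices in one run is therefore at most $C4^{-p}\beta_p^2$.

Lemma 7, together with (10) and (11), now gives (12) with

$$\kappa_i=C\,2^{is}\big(2^{-2i_+}+\beta_{i-p_0}2^{-3i_+/2}\big).$$

This sequence is summable if $s<3/2$. For $s=3/2$, it remains to show that $\sum_{p\ge0}\beta_p<\infty$.

Let $\lambda=\vartheta\ell$, with $\vartheta=1$ on $[-3R-3,3R+3]$. Let $I$ be a dyadic interval of length $t=2^{-p}\le1$ that meets $[-3R,3R]$. By (14),

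$$\lambda(y+2t)-2\lambda(y)+\lambda(y-2t)\ge t\,\nu(I)\qquad(y\in I).$$

Squaring, integrating over $I$ and summing over $I$ gives

$$\beta_p\le2^{3p/2}\|\Delta_{2t}^2\lambda\|_2\le C\sum_j2^{3p/2}\min(1,4^{j-p})\|\lambda_j\|_2 .$$

Hence $\sum_{p\ge0}\beta_p\le C\|\lambda\|_{B^{3/2}}$. ∎

### Proof of Proposition 6(b)

Fix an integer $r>s$. Fix $j\ge0$, and write $g=\ell_j$ and $b_j=2^{js}\|g\|_2$. Constants below depend only on $s$ and $R$. Define

$$Z_\alpha(x)=\min\big(1,2^j|\Delta_h^\alpha v(x)|\big)^{r/\alpha}\quad(1\le\alpha\le r),\qquad G(y)=\max_{0\le\alpha\le r}\ \sup_{|z-y|\le A2^{-j}}2^{-j\alpha}|g^{(\alpha)}(z)|,$$

where $A=\max_{0\le t\le r}\sum_{\alpha=1}^r|\binom t\alpha|$.

Sobolev's inequality on an interval bounds $G(y)^2$ by

$$C2^j\sum_{\alpha=0}^{r+1}4^{-j\alpha}\int_{|z-y|\le A2^{-j}}|g^{(\alpha)}(z)|^2dz .$$

Counting overlaps and using Plancherel's theorem, we get, for any $\delta$-separated set $E$ with $\delta\le2^{-j}$,

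$$\sum_{y\in E}G(y)^2\le C\delta^{-1}\|g\|_2^2,\qquad\|G\|_\infty\le C2^{j/2}\|g\|_2 . \tag{15}$$

We claim that

$$|\Delta_h^r(g\circ v)(x)|\le C\max_\alpha Z_\alpha(x)\sum_{l=0}^rG(v(x+lh)). \tag{16}$$

Let $\zeta=\max_\alpha(2^j|\Delta_h^\alpha v(x)|)^{1/\alpha}$. If $\zeta\ge1$, the claim follows from $|g|\le G$.

If $\zeta<1$, use the Newton polynomial $P(t)=\sum_{\alpha=0}^r\binom t\alpha\Delta_h^\alpha v(x)$. It satisfies $P(l)=v(x+lh)$ for $l=0,\dots,r$. On $[0,r]$ we have $|P-v(x)|\le A2^{-j}$, and $|P^{(\alpha)}|\le C2^{-j}\zeta^\alpha$ for $\alpha\ge1$. The chain rule gives $|(g\circ P)^{(r)}|\le CG(v(x))\zeta^r$. The $r$th difference of $g\circ P$ with step one is an average of this derivative, which proves (16).

Next, $\Delta_hv(x+lh)-\Delta_hv(x)=\sum_{0\le l'<l}\Delta_h^2v(x+l'h)$. For $0\le l\le r$ this gives

$$Z_1(x)\le CZ_1(x+lh)+C\sum_{0\le l'<l}Z_2(x+l'h).$$

Substituting in (16) and taking norms, we find

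$$\|\Delta_h^r(g\circ v)\|_2\le C\underbrace{\|(G\circ v)Z_1\|_2}_{\rm(I)}+C\sum_{\alpha=2}^r\underbrace{\|G\|_\infty\|Z_\alpha\|_2}_{{\rm(II)}_\alpha}.$$

In the sums over $m$ below, we write $i=n-m$.

**Control of (I).** If $D_l\ne0$, let $p$ be the least integer with $p\ge j$ and $|D_l|>2^{-p}$. Then $l$ belongs to a $p$-run, and $Z_1(x+lh)^2\le C4^{-r(p-j)}$. Applying (15) to each run gives

$${\rm(I)}^2\le C\|g\|_2^2\int_0^h\sum_{p\ge j}4^{-r(p-j)}2^pN_p(x)\,dx .$$

Use Lemma 7 with $\beta_p=2^{3j/2}2^{-(r-3/2)(p-j)_+}$. Since $i_+\ge i$,

$$2^{ns}\,{\rm(I)}\le Cb_j\sum_m2^{(s-3/2)(i-j)-(r-3/2)(i-j)_+}c_m(v)\le Cb_j\sum_m2^{-\gamma|i-j|}c_m(v),$$

where $\gamma=\min(s-\frac32,\,r-s)>0$.

**Control of (II).** For $2\le\alpha\le r$, choose $q$ with

$$2\le q\le\min(2r/\alpha,\ 2s-1),\qquad q>2s/\alpha .$$

If $\alpha>s$, take $q=2$. Otherwise take $q$ slightly larger than $2s/\alpha$, which is possible because $r>s$ and $2\le2s/\alpha\le s<2s-1$.

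Then $Z_\alpha^2\le(2^j|\Delta_h^\alpha v|)^q$. Also $\|v_m\|_q\le C\|v_m\|_2^{2/q}$, because $v_m$ is bounded. By (10),

$$2^{ns}\|Z_\alpha\|_2\le C2^{jq/2}\Big(\sum_m2^{2is/q-\alpha i_+}c_m(v)^{2/q}\Big)^{q/2}\le C2^{jq/2}\sum_m2^{2is/q-\alpha i_+}c_m(v).$$

The last step is Jensen's inequality. Its weights decay geometrically in both directions, since $0<2s/q<\alpha$.

By (15) and $q+1\le2s$, we have $2^{jq/2}\|G\|_\infty\le Cb_j$. After decreasing $\gamma$ if necessary,

$$2^{ns}\,{\rm(II)}_\alpha\le Cb_j\sum_m2^{-\gamma|i|}c_m(v).$$

**End of proof.** The series $\sum_j\ell_j$ converges uniformly by (3). Summing over $j$ and using (11) gives (12) with

$$\kappa_i=C\sum_{j\ge0}b_j\big(2^{-\gamma|i-j|}+2^{-\gamma|i|}\big).$$

Its sum is at most $C\|\ell\|_{B^s}$. ∎

## Appendix D. Proof of Theorem 2

We use two classical facts about compact metric spaces.

* **(H1)** If $\dim\mathcal X\ge q\ge1$, there are a continuous map $F_0:\mathcal X\to\mathbb R^q$, a point $z_0$ and $\delta>0$ such that every continuous map within uniform distance $\delta$ of $F_0$ takes the value $z_0$ (Hurewicz and Wallman, 1941, Theorem VI 2).
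* **(H2)** If $\dim\mathcal X\le d<\infty$, there is a continuous map $\mathcal X\to[0,1]^d$ whose fibres are totally disconnected (Hurewicz, 1933).

### D.1. Necessity

For $d=0$, the condition holds by (4). Otherwise let $1\le q\le d$ be finite. By density, choose $\mathcal B\in\mathcal H^q$ within $\delta/2$ of the map $F_0$ in (H1). Applying (H1) to small translates of $\mathcal B$ shows that its range contains a ball.

Bounded sets of $(w,b)$ give bounded sets of functions $w^\top\mathcal B+b$ in $\mathcal H$. Theorem 3(a) therefore yields $\ell\in B^{q/2}_{\rm loc}$. Take $q=d$, or all $q$ when $d=\infty$.

### D.2. From the circle to a general space

**Proposition 8.** *Suppose $\dim\mathcal X\le d$, where $1\le d<\infty$, and let $s>0$. Let $(u_n)_{n\ge1}$ satisfy $u_n\ge a^n$ for some $a>0$, and $\sum_n2^{n(d-2s)}u_n<\infty$. Put*

$$[v]^2=\sum_{n\ge1}c_n(v)^2/u_n .$$

*There are an admissible kernel on $\mathcal X$ and a constant $M$ with the following property. Suppose that $g$ is $K$-Lipschitz and bounded by $K$ on $[-M\rho,M\rho]$, and that $[g\circ v]\le K[v]$ for all continuous $v:\mathbb T\to[-M\rho,M\rho]$. Then*

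$$\|g\circ f\|_{\mathcal H}\le K(1+\rho)\qquad\text{whenever }\|f\|_{\mathcal H}\le\rho .$$

*Proof.* **Step 1: an embedding.** By (H2), there is a continuous map $\pi:\mathcal X\to\mathbb T^d$ with totally disconnected fibres.

Let $x\ne x'$ lie in the fibre over $z$. This fibre splits into two disjoint compact sets, one containing $x$ and the other $x'$. Enclose them in disjoint open sets $U$ and $U'$. By compactness, $\pi^{-1}(O)\subset U\cup U'$ for some neighbourhood $O$ of $z$.

Choose a smooth $\psi\ge0$ supported in $O$, with $\psi(z)=1$. Define $e=\psi\circ\pi$ on $U$, $e=-\psi\circ\pi$ on $U'$, and $e=0$ elsewhere. Then $e$ is continuous, $|e|=\psi\circ\pi$, and $e(x)\ne e(x')$.

The complement of the diagonal in $\mathcal X^2$ is Lindelöf. So there is a sequence of such pairs $(e_l,\psi_l)$ for which $\iota(x)=(\pi(x),(e_l(x))_l)$ is an embedding. Define

$$Z=\mathbb T^d\times\{-1,1\}^{\mathbb N},\qquad\Psi(z,\epsilon)=\big(z,(\epsilon_l\psi_l(z))_l\big),\qquad\mathcal Z=\Psi(Z).$$

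Then $\iota(\mathcal X)\subset\mathcal Z$.

**Step 2: an RKHS on the group $Z$.** Write $[v]^2=\sum_{\xi\in\mathbb Z}W(\xi)|\hat v(\xi)|^2$. For $\xi\in\mathbb Z^d$, put $w(\xi)=1+\sum_{i=1}^dW(\xi_i)$. The lower bound on $u_n$ shows that $w$ grows at most polynomially.

At any nonzero integer, at most two of the multipliers defining the $v_n$ are nonzero, and they sum to one. Apply this to the largest coordinate of $\xi\ne0$. We find $n$ with $|\xi|_\infty<2^{n-1}$ and $w(\xi)\ge2^{2ns}/(4u_n)$. Consequently

$$\sum_\xi\frac1{w(\xi)}\le1+4\sum_n2^{n(d-2s)}u_n<\infty .$$

By dominated convergence, we can choose $A_l>0$ with $\sum_\xi(w(\xi)+A_l)^{-1}\le4^{-l}$.

The characters of $Z$ are $e^{2\pi i\xi^\top z}\prod_{l\in S}\epsilon_l$, with $S$ finite. Let $\mathcal H_Z$ be the space of real functions with finite norm

$$\|F\|^2=\sum_{\xi,S}\Big(w(\xi)+\sum_{l\in S}A_l\Big)|\hat F(\xi,S)|^2 .$$

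There are $2^{l-1}$ sets $S$ with largest element $l$, so the reciprocals of the weights are summable. Hence $\mathcal H_Z$ is an RKHS with continuous kernel, and $\|F\|_\infty\le M\|F\|$ for some $M$.

For every continuous $F$, Parseval's identity gives

$$\|F\|^2=\|F\|_2^2+\sum_{i=1}^d\int[F]_i^2+\frac14\sum_lA_l\|F-F\circ\tau_l\|_2^2 .$$

Here $[F]_i$ is the seminorm taken in the variable $z_i$, the integral is over the other variables, and $\tau_l$ reverses $\epsilon_l$.

Suppose $\|F\|\le\rho$. After composition with $g$, the first term is at most $K^2$, and each other term is multiplied by at most $K^2$. Thus $\|g\circ F\|\le K(1+\rho)$.

**Step 3: descent and restriction.** The functions in $\mathcal H_Z$ that are constant on the fibres of $\Psi$ form a closed subspace. Composition preserves constancy on fibres. Since $\Psi$ is a quotient map, this subspace is an RKHS of continuous functions on $\mathcal Z$. Its unit ball is relatively compact in the uniform norm, hence equicontinuous, so its kernel is continuous.

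The subspace contains the algebra generated by the smooth functions of $z$ and the functions $\epsilon_l\psi_l(z)$. Indeed, each element of that algebra is smooth in $z$ and depends on finitely many signs. By Stone–Weierstrass, the subspace is dense in $C(\mathcal Z)$.

Restricting the kernel to $\iota(\mathcal X)$ gives an admissible kernel on $\mathcal X$. Every $f$ in its RKHS has an extension $F$ of the same norm. Then $g\circ F$ extends $g\circ f$, and restriction does not increase norms. ∎

### D.3. Sufficiency for finite $d$

If $d=0$, use the construction for $d=1$, which applies to every convex loss by (4). So let $d\ge1$ and $s=d/2$.

For each integer $R\ge1$, Proposition 6 gives a sequence $\kappa^{(R)}$ for which (12) holds. Use part (a) when $d\le3$. When $d\ge4$, apply part (b) to $\vartheta\ell$, with $\vartheta=1$ on $[-R,R]$.

Choose a strictly positive sequence $\kappa$ with $\|\kappa\|_1=1/2$ such that $\kappa^{(R)}\le K_R\kappa$ for every $R$, with finite constants $K_R$. A rapidly weighted sum of the $\kappa^{(R)}$ and of the sequence $2^{-|i|}$ will do. For finitely many losses, include all their sequences in the sum. Put

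$$u=\sum_{l\ge0}\kappa^{*l}.$$

Then $u$ is positive and summable, $\kappa*u\le u$, and $u_n\ge\kappa_1^n$ for $n\ge1$. For any nonnegative sequence $c$, Cauchy–Schwarz gives

$$(\kappa*c)_n^2\le(\kappa*u)_n\,\big(\kappa*(c^2/u)\big)_n\le u_n\big(\kappa*(c^2/u)\big)_n .$$

Divide by $u_n$ and sum over $n$. With (12), this shows that $[\ell\circ v]\le K_R[v]$ whenever $|v|\le R$.

The loss is locally Lipschitz, by convexity or by (3). Proposition 8 and Lemma 1 now give a controlling kernel.

### D.4. Sufficiency for $d=\infty$

Let $\ell$ be smooth. Every compact metric space embeds in $\mathbb T^{\mathbb N}$. By restriction, as in Step 3 above, it is enough to construct the kernel there.

For $v\in H^r(\mathbb T)$ and $1\le\alpha\le r$, the periodic Gagliardo–Nirenberg inequality states that

$$\|v^{(\alpha)}\|_{2r/\alpha}\le C_r(\operatorname{osc}v)^{1-\alpha/r}\|v^{(r)}\|_2^{\alpha/r},$$

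where $\operatorname{osc}v=\max v-\min v$. By Hölder's inequality, a product of $q$ derivatives of $v$ of total order $r$ has $L^2$ norm at most $C_r(\operatorname{osc}v)^{q-1}\|v^{(r)}\|_2$. If $|v|\le R$, the chain rule therefore gives

$$\|(\ell\circ v)^{(r)}\|_2\le\big(L_R+C(r,R)\operatorname{osc}v\big)\|v^{(r)}\|_2 . \tag{17}$$

Here $L_R=\max_{[-R,R]}|\ell'|$. We may take $C(r,R)$ nondecreasing in $R$, and common to finitely many given losses.

For $l\ge1$, put $r_l=2^l$ and $a_l=\max(l,C(r_l,l))$. Define

$$\|F\|^2=\|F\|_2^2+\sum_{l\ge1}a_l^{2r_l}\|\partial_l^{r_l}F\|_2^2 .$$

A maximum dominates a weighted geometric mean, and $\sum_l1/r_l=1$. So the Fourier weight of this norm satisfies

$$w(\xi)=1+\sum_l(2\pi a_l\xi_l)^{2r_l}\ge\prod_l\max(1,2\pi a_l|\xi_l|)^2 .$$

It follows that

$$\sum_\xi\frac1{w(\xi)}\le\prod_l\Big(1+\frac1{12a_l^2}\Big)<2,\qquad\sum_{\xi_l\ne0}\frac1{w(\xi)}\le\frac1{6a_l^2}.$$

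The norm therefore defines an RKHS with continuous kernel. The kernel is admissible because the space contains all real trigonometric polynomials.

If $\|F\|\le\rho$, Cauchy–Schwarz shows that $|F|\le2\rho$ and that the oscillation of $F$ in its $l$th variable is at most $\rho/a_l$. Apply (17) in that variable and integrate over the others. The factor in (17) is at most $L_{2\rho}+\rho$ for all $l\ge2\rho$, and it is bounded for the finitely many remaining $l$. Hence $\|\ell\circ F\|$ is bounded in terms of $\rho$, and Lemma 1 applies. ∎

## Appendix E. Proof of Theorem 4

Necessity follows from Theorem 3(b), applied to the maps $\mathcal B$ constructed in §D.1. For $d\le2$, sufficiency follows from Theorem 2, because $\mathbb V_{\mathcal H}$ is bounded.

Let $d\ge3$ and $\theta(d-1)<2$. Then $s=\frac1\theta+\frac12$ satisfies $s>d/2\ge3/2$. Take the kernel of Proposition 8 with $u_n=1$. By Proposition 6(b), Young's inequality and (3),

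$$\|g\circ f\|_{\mathcal H}\le C_\rho\|g\|_{B^s}\qquad(g\in B^s,\ \|f\|_{\mathcal H}\le\rho).$$

Let $\lambda=\vartheta\ell$ agree with the hinge loss on $[-M\rho,M\rho]$, and take $g=\sum_{j\le J}\lambda_j$. By (3) and (4),

$$\|\lambda-g\|_\infty\le C2^{-J},\qquad\|g\|_{B^s}\le C2^{J(s-3/2)}=C2^{J(1/\theta-1)} .$$

The seminorm $\operatorname{Var}_{\mathcal P}^{1/2}$ is dominated by the uniform norm. Lemma 1 therefore gives, for every integer $J\ge0$,

$$\operatorname{Var}_{\mathcal P}(\ell\circ f)^{1/2}\le C_\rho\big(2^{-J}+2^{J(1/\theta-1)}\mathbb V_{\mathcal H}(\mathcal P)^{1/2}\big).$$

Choose $2^{-J}$ comparable to $\mathbb V_{\mathcal H}(\mathcal P)^{\theta/2}$, or let $J\to\infty$ if this quantity is zero. This proves (2). ∎

## Appendix F. Proof of Theorem 5

Suppose $\ell\in B^{d/2}_{\rm loc}$. By Theorem 2, some admissible kernel controls both $\ell$ and $t\mapsto t^2$. By polarization, products of bounded subsets of $\mathcal H$ are bounded. Hence

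$$g_f=\eta\,(\ell\circ f)+(1-\eta)\,(\ell\circ(-f))$$

has norm at most $C_\rho$ whenever $\|f\|_{\mathcal H},\|\eta\|_{\mathcal H}\le\rho$.

Let $\bar{\mathbb P}$ be the average of the $N$ sampled marginals. Then

$$\mathcal R(f)-\bar{\mathbb P}g_f=\langle g_f,\mathbb E\mu_{\mathbb P}-\mu_{\bar{\mathbb P}}\rangle,\qquad\mathbb E\|\mathbb E\mu_{\mathbb P}-\mu_{\bar{\mathbb P}}\|^2=\frac{\mathbb V_{\mathcal H}(\mathscr P)}N .$$

To an example $(x,y)$ associate the vector $\big(\mathbf 1_{\{y=1\}}k(x,\cdot),\,\mathbf 1_{\{y=-1\}}k(x,\cdot)\big)\in\mathcal H\oplus\mathcal H$. Given the domains, the $n$ vectors are independent and uniformly bounded. Let $\Xi$ be their average minus its conditional mean. Then

$$\widehat{\mathcal R}(f)-\bar{\mathbb P}g_f=\big\langle(\ell\circ f,\ \ell\circ(-f)),\ \Xi\big\rangle,\qquad\mathbb E\|\Xi\|^2\le\frac{\sup_xk(x,x)}n .$$

Applying Cauchy–Schwarz to the two inner products proves (5).

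Conversely, suppose that (5) holds, and let $\rho\ge\|1\|_{\mathcal H}$. Take $\eta=1$, let $\mathscr P$ be uniform on a finite family $\mathcal P$, and sample a single domain. By Jensen's inequality conditional on that domain, the left side of (5) is at least $\operatorname{Var}_{\mathcal P}(\ell\circ f)$ for each $\|f\|_{\mathcal H}\le\rho$. Letting $n\to\infty$ shows that the kernel controls $\ell$. Theorem 2 then gives $\ell\in B^{d/2}_{\rm loc}$. ∎
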